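# PU Matrix Completion at the Fast Rate under Unknown Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic setting of positive-unlabeled (PU) matrix completion, in which a low-rank matrix $M$ is thresholded and only some of the resulting ones are revealed. We take $M$ to be the Gram matrix of $n$ random unit vectors in $\mathbb R^r$. Each one is revealed with an unknown probability of at least $1-\rho$, and an adversary may reveal more. We show that a semidefinite program with no tuning parameters recovers the threshold and the real-valued matrix $M$, and that a rounding step recovers the binary matrix. If $D$ is the number of ones per row revealed at rate $1-\rho$, the relative error is $\tilde O(r^{3/2}/D)$ when $1-\rho\le 1/r$, and $\tilde O(r^{5/2}/D)$ in general. Estimators that average the observations have a $D^{-1/2}$ rate, even under uniform sampling. We also prove a lower bound of $\Omega(\rho r/D)$ for every estimator. For fixed rank, the fraction of wrong entries is $O\big(\frac{\log n}{(1-\rho)n}\big)$, which is optimal up to the logarithm. No margin is assumed, and sparse graphs are covered.

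## 1 Introduction

Hsieh, Natarajan and Dhillon [14] introduced PU matrix completion to model data, such as friendships, in which only positive entries are recorded. In their deterministic setting a hidden matrix $M$ defines $Y_{ij}=I(M_{ij}>q)$, and a uniformly random fraction $1-\rho$ of the ones is observed. They aim at an error of order $1/((1-\rho)n)$, and they report this decay in experiments on thresholded random Gram matrices.

Three questions remain after their work. First, their bound has order $1/n$ only if $\|M\|_*$ is treated as a constant. For Gram matrices it has order $n^{-1/2}$ at best. Can an efficient method attain $1/n$? Second, their estimator needs a weight that depends on $\rho$, and they leave its selection open. In applications the chance of seeing a link also varies from pair to pair. Is a model of this exposure needed? Third, they note that $M$ cannot be identified in the worst case. How much of it can be recovered in a typical case?

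We answer these questions for the spherical latent-vector model. Our estimator replaces the average over the observed ones by their minimum. It is then controlled by the observed pairs that lie barely above the threshold. These pairs act as nearly exact measurements of $M$, although the algorithm does not know which pairs they are. Our contributions are as follows.

1. We recover $M$ and $q$ in polynomial time at the rate $1/D$, from positive entries alone (Theorem 2).
2. We recover $Y$ at the same rate, with error measured relative to its number of ones (Theorem 3).
3. Both guarantees hold simultaneously for all exposure patterns above a floor, and the floor need not be known.
4. We show that no estimator improves the dependence on $D$ (Theorem 1).

**Outline of the paper.** Section 2 gives the model and the lower bound. Section 3 presents the estimator and its guarantees, and Section 4 discusses computation. The proofs are in Appendix A.

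**Related Work.** One-bit matrix completion [4] assumes a known noisy link and observations of both signs. For noiseless signs, counting arguments [22] give generalization bounds but no efficient algorithm. In one-bit compressed sensing, where the design is known, consistency with the observed signs gives a fast rate [16, 21]. Our estimator uses that principle when both factors are unknown. For general designs with label noise, there is evidence that efficient algorithms are limited to square-root rates [6].

Our matrix $Y$ is a random geometric graph. Spectral methods estimate the latent inner products of such graphs [1, 7], and recovery fails when the dimension is too large compared with the degree [20]. Dani et al. [3] reconstruct fully observed graphs in fixed dimension. To our knowledge, none of these algorithms attains the rate $1/D$ or allows unknown exposure.

Our program is a relative of vector coloring [9, 18] and maximum variance unfolding [23]. The closest analysis is that of Javanmard and Montanari [17], who combine a stress matrix with a rigidity estimate when noisy distances are measured. We follow that outline. Since we have no measured distances, we need an $\ell_1$ rigidity estimate for a thin, unidentified set of edges. The monotone adversary is in the spirit of Feige and Kilian [8].

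## 2 Problem Settings

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $|x|$ for the Euclidean norm, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 2.1 Deterministic setting with unknown exposure

Let $u_1,\dots,u_n$ be independent and uniform on $S^{r-1}$, and let $U$ have these rows. Set

$$M=UU^T,\qquad Y_{ij}=I(M_{ij}>q)\ \ (i\ne j),\qquad Y_{ii}=0,\qquad \pi=P(M_{12}>q).$$

Throughout we assume

$$r^{-1/2}\le q\le c_0$$

for a small absolute constant $c_0$. In particular, $r$ exceeds an absolute constant. The density $\pi$ ranges from about $0.16$ down to $e^{-cr}$, so polynomially sparse graphs are covered once $r\ge C\log n$.

Let $p=1-\rho$, and let $\Omega_0$ contain each edge of $Y$ independently with probability $p$. We observe any symmetric set $\Omega_1$ with

$$\Omega_0\subseteq\Omega_1\subseteq\{(i,j):Y_{ij}=1\}.\tag{1}$$

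It may be chosen with knowledge of $U$ and $\Omega_0$. This includes independent sampling with arbitrary probabilities $p_{ij}(U)\ge p$. Put $D=p\pi n$.

The density of $M_{12}$ is $f(t)\propto(1-t^2)^{(r-3)/2}$. Since $(\log f)'(t)=-(r-3)t/(1-t^2)$ and $1/(rq)\le q$, we have

$$f(t)\asymp rq\pi\qquad\text{for }|t-q|\le 1/(rq).\tag{2}$$

**Hardness of applying existing estimators:** Main Result 2 of [14] contains a term of order at least $q^{-2}\|M\|_*n^{-3/2}$. Here $\|M\|_*=n$, so this term has order at least $n^{-1/2}$ under any rescaling that keeps the threshold in $(0,1)$.

A simple calculation shows why averaging is slow. Suppose all vectors other than $u_i$ are known. The mean of $D$ uniformly sampled neighbors has a component of order $q$ along $u_i$, and an orthogonal component of order $D^{-1/2}$. If exposure favors one side of the neighborhood, the mean also has a bias that does not vanish with $D$.

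**Hardness for all estimators:** The following bound holds even when $r$, $q$ and $\rho$ are known.

**Theorem 1.** *Suppose $\Omega_1=\Omega_0$ and $D\ge r$. Every binary estimator $\hat Y$ satisfies*

$$E\|\hat Y-Y\|_F^2\ \ge\ c\,\rho\,\frac rD\,\pi n^2 .$$

## 3 Proposed Algorithm for PU Matrix Completion

### 3.1 Max-Min Matrix Completion (MaxMinMC)

We solve

$$\max_{X\succeq0,\ X_{ii}=1}\quad \min_{(i,j)\in\Omega_1}X_{ij}\ -\ \frac{2}{n^2}\sum_{i,j}X_{ij}.\tag{3}$$

The second term rules out the all-ones solution. Let $\hat X$ be any feasible matrix whose value is within $1/n$ of the optimum, and let $\hat q=\min_{\Omega_1}\hat X_{ij}$. The program uses none of $\rho,q,r$.

Our error parameter is

$$\varepsilon=\Big(\frac{r^{3/2}}{D}+\frac{r^{5/2}}{\pi n}\Big)\log n\,\log^5 r.$$

For the rest of this section we assume $\varepsilon\le c_1$, a small absolute constant.

The analysis uses a thin band above the threshold. Define

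$$L=C_0\sqrt{\log(1/q)},\qquad d=C_1L^6\Big(\frac rp+r^2\Big)\log n,\qquad \nu=C_2\sqrt{\frac{\log n}{pd}}.$$

We choose $C_0$ and $C_2$ first, then $c_0$ small, then $C_1$ large, and finally $c_1$ small. Define $w$ by $nP(q<M_{12}\le q+w)=d$. By (2),

$$w\asymp\frac{d}{\pi n\,rq},\qquad \frac{C\log n}{n}\le w\le\frac1{rq},\qquad \nu\le\frac{C_2}{\sqrt{C_1}\,L^3\sqrt r}\le\frac q{100}.\tag{4}$$

Let $J$ be the all-ones matrix, and set

$$K_{ij}=\frac nd\,I(q<M_{ij}\le q+w),\qquad \bar q=E[M_{12}\mid K_{12}>0],$$

$$\Pi_i=I-u_iu_i^T,\qquad z_{ij}=\sqrt r\,\Pi_iu_j.$$

Write $\operatorname{avg}_i=n^{-1}\sum_i$. For $n\times n$ matrices, write $\langle A,B\rangle=\operatorname{avg}_{ij}A_{ij}B_{ij}$. The operations $|A|$, $A_-$ and $A\circ B$ are entrywise.

A *field* is a family $a=(a_i)_{i\le n}$ of vectors in $\mathbb R^r$. It is *tangent* if $a_i\perp u_i$ for all $i$. We put

$$\|a\|_1=\operatorname{avg}_i|a_i|,\qquad\|a\|_2^2=\operatorname{avg}_i|a_i|^2,\qquad T(a)_{ij}=a_i^Tu_j+u_i^Ta_j.$$

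The first lemma compares the band with the complete graph.

**Lemma 1.** *With probability at least $1-n^{-2}$, the following hold.*

*(a) $\|r\operatorname{avg}_iu_iu_i^T-I\|_{\rm op}\le q$ and $|\operatorname{avg}_iu_i|^2\le w$. For every symmetric traceless $S$, $\operatorname{avg}_i(u_i^TSu_i)^2\le C\|S\|_F^2/r^2$.*

*(b) For every $i$,*

$$|\operatorname{avg}_jK_{ij}-1|\le\nu,\qquad|\operatorname{avg}_j(K_{ij}-1)u_j-\bar qu_i|\le\nu,\qquad\|\operatorname{avg}_jK_{ij}z_{ij}z_{ij}^T-\Pi_i\|_{\rm op}\le Cq.$$

*(c) For every $i$ and every $|x|\le1$,*

$$\operatorname{avg}_jK_{ij}(|x^Tz_{ij}|-L)_+^2\le Cq^2,\qquad\operatorname{avg}_j(\sqrt r\,|x^Tu_j|-L)_+^2\le Cq^2.$$

*(d) $\|K-J-\bar qrM\|_{\rm op}\le qn/4$. The block matrices with blocks $(K_{ij}-1)z_{ij}$ and $(K_{ij}-1)z_{ij}z_{ji}^T$ each have operator norm at most $Cqn$.*

The second lemma passes from the observed part of the band to the whole band. It is the only place where sampling enters.

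**Lemma 2.** *Fix $U$ satisfying Lemma 1. With probability at least $1-n^{-2}$ over $\Omega_0$, the following holds for every field $a$ and every symmetric $F$. If $G=T(a)+F$ is nonnegative on all pairs of $\Omega_0$ with $K_{ij}>0$, then*

$$\langle K,G_-\rangle\le\nu\big(\|a\|_1+\|F\|_*/n\big).$$

The third lemma is the main step. Apart from rotations, every first-order motion of the points changes the inner products on the band. Motion into extra dimensions, represented by $N$, can conceal only a small amount of this change.

**Lemma 3.** *Suppose $U$ satisfies Lemma 1. Let $a$ be a tangent field with $\|a\|_1\le\|(a_i+Zu_i)_i\|_1$ for every skew-symmetric $Z$. Let $N\succeq0$ satisfy $NU=0$, and put $\eta=\operatorname{avg}_iN_{ii}$. Then*

$$\|a\|_1\le CL^3\sqrt r\,\big(\langle K,|T(a)+N|\rangle+q\eta\big).$$

Together with the optimality of $\hat X$, these lemmas give recovery of $M$.

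**Theorem 2 (Main Result 1).** *With probability at least $1-1/n$, the following holds for every $\Omega_1$ satisfying (1) and every choice of $\hat X$. There are numbers $e_i\ge0$ such that*

$$|\hat X_{ij}-M_{ij}|+|\hat q-q|\le e_i+e_j\quad\text{for all }i,j,\qquad\operatorname{avg}_ie_i\le\frac{C\varepsilon}{rq}.$$

A typical entry of $M$ has size $r^{-1/2}\ge 1/(rq)$. Thus the mean absolute error is $O(\varepsilon)$ times the size of a typical entry.

### 3.2 Recovering the Binary Matrix

Let $\hat Y^0_{ij}=I(\hat X_{ij}\ge\hat q)$ for $i\ne j$. In a sparse graph, a few badly placed nodes could create many false edges, so we cap the degrees. Let $\hat\pi=\int_{\hat q}^1f$. Let $\hat Y$ be a subgraph of $\hat Y^0$ with the most edges among those whose degrees are all at most $3\hat\pi n$. This is the only step that uses $r$.

**Theorem 3 (Main Result 2).** *With probability at least $1-1/n$, for every $\Omega_1$ satisfying (1),*

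$$\|\hat Y-Y\|_F^2\le C\varepsilon\,\|Y\|_F^2 .$$

For fixed $r$, this gives $n^{-2}\|\hat Y-Y\|_F^2=O\big(\frac{\log n}{(1-\rho)n}\big)$. For growing $r$ and $1-\rho\le1/r$, it matches Theorem 1 up to $\sqrt r$ and logarithms. The ratio $|\Omega_1|/\|\hat Y\|_F^2$ also estimates the fraction of ones that were observed, with relative error $O(\varepsilon)$.

## 4 Optimization Techniques for PU Matrix Completion

After adding a scalar variable for the minimum, (3) is a semidefinite program with $n+|\Omega_1|$ linear constraints. The set of feasible $X$ is bounded and has the identity in its relative interior. A feasible solution with additive error $1/n$ can therefore be found in polynomial time. The degree cap is a maximum simple $b$-matching problem, which is also solvable in polynomial time. The exponent of the running time does not depend on $r$.

## 5 Conclusions

In the spherical model, positive entries determine a thresholded low-rank matrix at the rate $1/D$. One convex program attains this rate under any exposure above a floor, so the weight left open in [14] need not be chosen.

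The result has limits. It assumes uniformly distributed unit factors, a rank above an absolute constant, and no false ones. The dependence on the rank exceeds our lower bound by $\sqrt r$, and by up to $r^{3/2}$ when a constant fraction of the ones is observed. We have not run experiments.

## A Proofs

### A.1 Proof of Lemma 1

We use the matrix Bernstein inequality and the following consequence of the intrinsic-dimension Chernoff bound [11, Theorems 6.1.1 and 7.2.1]. Let $Z_1,\dots,Z_n$ be independent positive semidefinite operators on a separable Hilbert space, each of rank at most $n$ and norm at most $R$. Then, with probability at least $1-n^{-20}$,

$$\Big\|\sum_jZ_j\Big\|_{\rm op}\le C\Big(\Big\|\sum_jEZ_j\Big\|_{\rm op}+R\log n\Big).\tag{5}$$

Recall that $n\ge d\ge C_1r^2\log n$ and $1/r\le q^2$.

**Parts (a) and (b).** Bernstein's inequality gives

$$\|r\operatorname{avg}_iu_iu_i^T-I\|_{\rm op}\le C\sqrt{r\log n/n},\qquad|\operatorname{avg}_iu_i|^2\le C\log n/n.$$

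For symmetric traceless $S$, we have $E(u^TSu)^2=2\|S\|_F^2/(r(r+2))$. The last claim of (a) follows from (5), applied to the outer products of the vectorized matrices $u_iu_i^T-I/r$.

Given $u_i$, the terms with $j\ne i$ in (b) are independent. Their means are $1$, $\bar qu_i$ and $(1+O(q^2))\Pi_i$, respectively. Bernstein's inequality bounds the first two deviations by $C\sqrt{\log n/d}$ and the third by $C\sqrt{r\log n/d}$. The index $j=i$ changes each average by $O(1/n)$.

**Part (c).** Condition on $u_i$ and on its set of band neighbors, which has size at most $2d$ with high probability. The corresponding $z_{ij}$ are independent and sub-Gaussian with an absolute constant [12].

The function $x\mapsto\sum_j(|x^Tz_{ij}|-L)_+^2$, summed over these neighbors, is convex. The unit ball lies in the convex hull of at most $5^r$ points of norm $2$. At each such point,

$$E\exp\big(c(|x^Tz_{ij}|-L)_+^2\big)\le1+Ce^{-cL^2}\le1+q^2.$$

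By Markov's inequality and a union bound, the sum is at most $C(dq^2+r+\log n)\le Cdq^2$ for all $|x|\le 1$, with probability at least $1-n^{-5}$. Dividing by $d$ proves the first bound. The second follows in the same way, using all $n$ points.

**Part (d), on the sphere.** Let $u,v$ be independent and uniform, and let $t=u^Tv$. Write $k(t)=(n/d)I(q<t\le q+w)$ and $z(u,v)=\sqrt r\,(v-tu)$.

Let $P^{(s)}_\ell$ be the Gegenbauer polynomial for $S^{s-1}$, normalized by $P^{(s)}_\ell(1)=1$. We use the standard identities [2]

$$P^{(s)}_\ell(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^\ell,\qquad (P^{(s)}_\ell)'=\frac{\ell(\ell+s-2)}{s-1}P^{(s+2)}_{\ell-1},$$

where $\xi$ is a coordinate of a uniform point on $S^{s-2}$. Put $\zeta=(t^2+(1-t^2)\xi^2)^{1/2}\le1$. For $s\ge r$ and $\ell\ge2$,

$$|P^{(s)}_\ell(t)|\le E\zeta^2\le t^2+\frac1{r-1}.\tag{6}$$

Also, $\ell^2\zeta^{\ell-1}\le C(1-\zeta^2)^{-2}$ and $E(1-\xi^2)^{-4}\le C$. Cauchy–Schwarz therefore gives

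$$\ell^2|P^{(s)}_\ell(t)|\le C(|t|+r^{-1/2})\qquad(\ell\ge1,\ |t|\le\tfrac12).\tag{7}$$

Abbreviate $P_\ell=P^{(r)}_\ell$, $Q_\ell=P^{(r+2)}_{\ell-1}$ and $\Lambda_\ell=\ell(\ell+r-2)$.

By the Funk–Hecke formula, the kernel $k(t)-1-\bar qrt$ annihilates harmonics of degrees $0$ and $1$. On degree $\ell\ge2$ its eigenvalue is $E[k(t)P_\ell(t)]$. By (6), its operator norm is at most $6q^2$.

For the other two kernels, consider the following operators on functions $h$ and tangent vector fields $b$:

$$(\mathcal D_th)(u)=E[z(u,v)h(v)\mid u,t],\qquad(\mathcal C_tb)(u)=E[z(u,v)z(v,u)^Tb(v)\mid u,t].$$

Tangent vector fields decompose orthogonally into two families, each indexed by $\ell\ge1$ [10, 15]. The first consists of gradients of degree-$\ell$ harmonics. The second consists of divergence-free fields whose Cartesian components are degree-$\ell$ harmonics.

Let $b$ belong to the second family. For a smooth tangent field $a$ and a smooth function $\phi$, integration by parts gives

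$$E\big[\phi''(t)\,(a(u)^Tv)(u^Tb(v))+\phi'(t)\,a(u)^Tb(v)\big]=E[\phi(t)\operatorname{div}a(u)\operatorname{div}b(v)]=0.$$

Apply Funk–Hecke to the second term, and use $\int_t^1P_\ell f=(1-t^2)f(t)P_\ell'(t)/\Lambda_\ell$. It follows that $b$ is an eigenvector of $\mathcal C_t$, with eigenvalue

$$-\frac r{r-1}(1-t^2)Q_\ell(t).\tag{8}$$

The operator $\mathcal C_t$ is self-adjoint and commutes with rotations. Hence it also acts as a scalar on the gradients of degree-$\ell$ harmonics. Differentiating the Funk–Hecke formula shows that $\mathcal D_t$ sends a harmonic to a multiple of its gradient, and sends constants to zero.

To find these multipliers, let $h$ be a degree-$\ell$ harmonic of unit norm. Let $\gamma$ be a uniformly random great circle with unit speed. Then

$$E[h(\gamma(x))h(\gamma(y))]=P_\ell(\cos(y-x)),\qquad E|\nabla h|^2=\Lambda_\ell.$$

Differentiating in both $x$ and $y$ gives the eigenvalue of $\mathcal C_t$ on $\nabla h$:

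$$\frac r{r-1}(1-t^2)\big[(1-t^2)Q_\ell'(t)-tQ_\ell(t)\big].\tag{9}$$

Differentiating in $x$ alone shows that $\mathcal D_th$ equals $\nabla h/\sqrt{\Lambda_\ell}$ times

$$\frac{\sqrt{r\Lambda_\ell}}{r-1}(1-t^2)Q_\ell(t).\tag{10}$$

By (7), each multiplier $g$ in (8)–(10) satisfies

$$|g(t)-g_0|\le C(|t|+r^{-1/2})$$

for $|t|\le1/2$. Here $g_0=-1$ in (8) for $\ell=1$, $g_0=1$ in (9) for $\ell=2$, $g_0=1$ in (10) for $\ell=1$, and $g_0=0$ otherwise. The estimate extends to all $t$, because $|g|\le2$ by Cauchy–Schwarz.

Since $Ek(t)=1$, we obtain $|E[(k(t)-1)g(t)]|\le Cq$. Thus the kernels $(k-1)z(u,v)$ and $(k-1)z(u,v)z(v,u)^T$ have operator norm at most $Cq$.

**Part (d), on the sample.** Let $h(u,v)$ be a kernel whose values are matrices with at most $r$ rows and columns. Suppose its integral operator has norm $\lambda$, and that everywhere

$$\|h\|_{\rm op}\le B,\qquad\|E_vhh^T\|_{\rm op}\le V,\qquad\|E_uh^Th\|_{\rm op}\le V.$$

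We claim that, with probability at least $1-n^{-10}$,

$$\big\|(h(u_i,u_j)I(i\ne j))_{ij}\big\|_{\rm op}\le C\big(n\lambda+\sqrt{nV\log n}+B\log n\big).\tag{11}$$

By the decoupling inequality [5], replacing the second arguments by independent copies $v_j$ changes the tail bound only by absolute constants. Restoring the diagonal then costs at most $B$.

Let $H(u)=[h(u,v_1),\dots,h(u,v_n)]$. By (5), all rows satisfy $\|H(u_i)\|_{\rm op}^2\le R:=C(nV+B^2\log n)$ with high probability.

Define operators into $L^2$ by $G_jx=h(\cdot,v_j)x$. Then $\|G_j\|^2\le V$ and $\|EG_jG_j^*\|=\lambda^2$. A second use of (5) gives

$$\|E_uH(u)^TH(u)\|_{\rm op}=\Big\|\sum_jG_jG_j^*\Big\|_{\rm op}\le C(n\lambda^2+V\log n).$$

Finally, condition on the $v_j$ and apply (5) to the matrices $H(u_i)^TH(u_i)\,I(\|H(u_i)\|_{\rm op}^2\le R)$. This proves (11).

For the scalar kernel, take $V=n/d$ and $B=n/d+r$. The resulting bound, including the diagonal, is $Cq^2n\le qn/4$. For the other two kernels, take $V=B=Crn/d$. Their diagonal blocks vanish, and the bound is $Cqn$. ∎

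We record the following consequences of Lemma 1, valid for all vectors $x$, fields $b$ and matrices $S$:

$$\|K-J\|_{\rm op}\le5qn,\qquad\operatorname{avg}_jK_{ij}\le2,\qquad\operatorname{avg}_jK_{ij}(x^Tz_{ij})^2\le2|x|^2,\tag{12}$$

$$\|\operatorname{avg}_ib_iu_i^T\|_F\le\sqrt{2/r}\,\|b\|_2,\qquad\|(Su_i)_i\|_2\le\sqrt{2/r}\,\|S\|_F.\tag{13}$$

### A.2 Proof of Lemma 2

Let $W_{ij}=K_{ij}I((i,j)\in\Omega_0)/p$, so that $EW=K$. Define

$$Z=\sup\big\{|\langle K-W,(T(a)+F)_-\rangle|:\ \|a\|_1+\|F\|_*/n\le1\big\}.$$

Let $\sigma$ be a symmetric matrix of independent signs, and let $m=\lceil\log n\rceil$. The map $x\mapsto x_-$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] bound the $L^m$ norm of $Z$ by four times that of

$$\sup_{a,F}|\langle\sigma\circ W,T(a)+F\rangle|\ \le\ 2\max_i|\operatorname{avg}_j\sigma_{ij}W_{ij}u_j|+\frac1n\|\sigma\circ W\|_{\rm op}.$$

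Each sum on the right has independent centered terms of norm at most $1/(pd)$. By (12), its variance parameter is at most $2/(pd)$. Integrating the Bernstein tail gives $\|Z\|_{L^m}\le C\sqrt{\log n/(pd)}$. By Markov's inequality, $Z\le\nu$ with probability at least $1-n^{-2}$.

The hypothesis on $G$ says that $\langle W,G_-\rangle=0$. The claim follows by homogeneity. ∎

### A.3 Proof of Lemma 3

Scale $(a,N)$ so that $\|a\|_1=1$. Put $m_i=|a_i|$ and

$$\Gamma=\sqrt r\,\big(\langle K,|T(a)+N|\rangle+q\eta\big).$$

For a tangent field $b$, write $[b]_{ij}=b_i^Tz_{ij}$. Then $\sqrt r\,T(b)=[b]+[b]^T$.

If $\max_i|b_i|\le1$, let $\Phi^b$ be $[b]$ clipped to $[-L,L]$. By Lemma 1(c),

$$\operatorname{avg}_jK_{ij}([b]_{ij}-\Phi^b_{ij})^2\le Cq^2\quad\text{for every }i.\tag{14}$$

**Step 1: removing $N$.** Write $N_{ij}=h_i^Th_j$, so that $\operatorname{avg}_i|h_i|^2=\eta$. Since $NU=0$, we have $\langle J,[b]\circ N\rangle=0$. Lemma 1(d) then gives

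$$|\langle K,[b]\circ N\rangle|=\Big|\sum_k\operatorname{avg}_{ij}(h_{ik}b_i)^T(K_{ij}-1)z_{ij}\,h_{jk}\Big|\le Cq\eta.$$

By Cauchy–Schwarz, (12) and (14),

$$\operatorname{avg}_{ij}K_{ij}\,|[b]_{ij}-\Phi^b_{ij}|\,|h_i|\,|h_j|\le Cq\eta.$$

Consequently,

$$|\langle K,\Phi^b\circ N\rangle|\le Cq\eta,\qquad|\langle K,\Phi^b\circ([a]+[a]^T)\rangle|\le CL\Gamma.\tag{15}$$

**Step 2: large displacements.** Let $H=\{i:m_i>1/q\}$, so that $|H|\le qn$. Split $a=a'+a''$, where $a''$ is the restriction of $a$ to $H$.

Take $b_i=a_i/m_i$ on $H$ and $b_i=0$ elsewhere. Obtain $\Psi$ from $\Phi^b$ by setting to zero the entries with $m_j\ge m_i$. Only entries in $H\times H$ change. With $g_i=|h_i|I(i\in H)$, (12) gives

$$\langle K,gg^T\rangle\le(\operatorname{avg}_ig_i)^2+5q\operatorname{avg}_ig_i^2\le6q\eta.$$

Together with (15), this yields $|\langle K,\Psi\circ N\rangle|\le CLq\eta$. Hence

$$\langle K,\Psi\circ([a]+[a]^T)\rangle\le CL\Gamma.\tag{16}$$

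We now bound the left side from below. Lemma 1(b) and (14) give $\langle K,\Phi^b\circ[a]\rangle\ge\frac12\|a''\|_1$. Put

$$\beta_i=\operatorname{avg}_jK_{ij}\,I(j\in H,\ m_j\ge m_i).$$

By Cauchy–Schwarz in each row and (12), replacing $\Phi^b$ by $\Psi$ loses at most $CL\operatorname{avg}_im_i\sqrt{\beta_i}$. The same quantity bounds $|\langle K,\Psi\circ[a]^T\rangle|$, because $\Psi_{ij}\ne0$ requires $i\in H$ and $m_i>m_j$.

Let $V_x=\{i:m_i>x\}$. By (12),

$$\operatorname{avg}_im_i\beta_i\le\int_0^\infty\langle K,\mathbf 1_{V_x}\mathbf 1_{V_x\cap H}^T\rangle\,dx\le6q\int_0^\infty\frac{|V_x|}{n}\,dx=6q.$$

Since $\operatorname{avg}_im_i=1$, we get $\operatorname{avg}_im_i\sqrt{\beta_i}\le\sqrt{6q}$. Thus (16) implies

$$\|a''\|_1\le CL\Gamma+CL\sqrt q.\tag{17}$$

**Step 3: small displacements.** By the minimality of $\|a\|_1$, there is a new field $b$, a subgradient, such that

$$|b_i|\le1,\qquad b_i^Ta_i=m_i,\qquad\operatorname{avg}_ib_i^TZu_i=0\ \text{ for all skew-symmetric }Z.$$

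Replacing $b_i$ by $\Pi_ib_i$ preserves these properties, so we take $b$ tangent. Then $S=\operatorname{avg}_ib_iu_i^T$ is symmetric and traceless, and $\|S\|_F^2\le2/r$ by (13). Define

$$y_i=b_i-\tfrac r2\Pi_iSu_i,\qquad S_y=\operatorname{avg}_iy_iu_i^T.$$

We have $\|y\|_2\le2$ and

$$S_y-\tfrac12S=\tfrac12S\big(I-r\operatorname{avg}_iu_iu_i^T\big)+\tfrac r2\operatorname{avg}_i(u_i^TSu_i)u_iu_i^T.$$

Lemma 1(a) and (13) give $\sqrt r\,\|S_y-S/2\|_F\le Cq$. Using Lemma 1(b) and (d), and the tangency of $a'$,

$$\begin{aligned}\langle K,[y]\circ([a']+[a']^T)\rangle&=\operatorname{avg}_i(y_i+rS_y^Tu_i)^Ta_i'+O(q\|a'\|_2)\\&=\operatorname{avg}_ib_i^Ta_i'+O(q\|a'\|_2)\\&=\|a'\|_1+O(\sqrt q).\end{aligned}\tag{18}$$

The last line uses $\|a'\|_2^2\le1/q$.

It remains to replace $[y]$ by a bounded matrix. In an eigenbasis $(x_k)$ of $S$,

$$|\tfrac r2Su_i|^2=\sum_k\theta_k\,r(x_k^Tu_i)^2,\qquad\theta_k\ge0,\quad\sum_k\theta_k\le1.$$

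Since $(x^2-4L^2)_+\le4(|x|-L)_+^2$, convexity and Lemma 1(c) give

$$\operatorname{avg}_i\big(|\tfrac r2Su_i|^2-4L^2\big)_+\le Cq^2.$$

If $|y_i|>4L$, then $|\frac r2Su_i|>3L$. Hence the field $\bar y_i=y_iI(|y_i|\le4L)$ satisfies $\|y-\bar y\|_2\le Cq$.

Let $\Theta=4L\,\Phi^{\bar y/(4L)}$. Its entries are bounded by $4L^2$. By (12) and (14),

$$\operatorname{avg}_{ij}K_{ij}([y]_{ij}-\Theta_{ij})^2\le CL^2q^2.$$

Replacing $[y]$ by $\Theta$ in (18) therefore costs at most $CLq\|a'\|_2\le CL\sqrt q$. Now write $a'=a-a''$, and use (15) for $a$ and (12) for $a''$:

$$\|a'\|_1\le CL^2\Gamma+CL^2\|a''\|_1+CL\sqrt q.$$

Combined with (17), this gives $1\le CL^3\Gamma+CL^3\sqrt q$. Since $L=C_0\sqrt{\log(1/q)}$, the last term is at most $1/2$ when $c_0$ is small. ∎

### A.4 Proof of Theorem 2

Work on the events of Lemmas 1 and 2, which do not involve $\Omega_1$. Lemma 2 with $G=-J$ shows that $\Omega_0$ is nonempty.

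Put $\Delta=\hat X-M$ and $s=\hat q-q$. The matrix $M$ is feasible and exceeds $q$ on $\Omega_1$. Near-optimality and $1/n\le w$ therefore give $s\ge2\langle J,\Delta\rangle-w$. Since $\hat X\succeq0$, we also have $\langle J,\Delta\rangle\ge-|\operatorname{avg}_iu_i|^2\ge-w$. Hence

$$s\ge-3w,\qquad\langle J,\Delta\rangle\le(s+w)/2.\tag{19}$$

**Decomposition.** Let $\mathsf P$ be the orthogonal projection onto the column space of $U$. Put $N=(I-\mathsf P)\hat X(I-\mathsf P)$ and $\eta=\operatorname{avg}_iN_{ii}$. Then $N\succeq0$, $NU=0$, and

$$\Delta=T(\t a)+N,$$

where $\tilde a$ consists of the rows of $(I-\mathsf P/2)\Delta U(U^TU)^{-1}$.

The diagonal of $\Delta$ vanishes, so $2\tilde a_i^Tu_i=-N_{ii}$. Thus $a_i=\tilde a_i+\frac12N_{ii}u_i$ is tangent. For skew-symmetric $Z$, adding $Zu_i$ to both fields preserves these identities. Choose $Z$ to minimize $\|a\|_1$. We then have $\|\tilde a\|_1\le\|a\|_1+\eta/2$.

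**The basic inequality.** Lemma 1(b) gives

$$\langle K-J,T(\tilde a)\rangle\le2\bar q\operatorname{avg}_i\tilde a_i^Tu_i+2\nu\|\tilde a\|_1\le-q\eta+2\nu\|\tilde a\|_1.$$

Since $\langle M,N\rangle=0$, Lemma 1(d) gives $\langle K-J,N\rangle\le q\eta/4$.

Let $G=\Delta+(w-s)J$. Using (19) and $\langle K,J\rangle\in[0.9,1.1]$, we obtain

$$\langle K,G\rangle\le5w-0.4|s|-\tfrac34q\eta+2\nu\|\tilde a\|_1.$$

On an observed band pair, $\hat X_{ij}\ge q+s$ and $M_{ij}\le q+w$, so $G_{ij}\ge0$. Lemma 2 therefore gives

$$\langle K,G_-\rangle\le\nu\big(\|\tilde a\|_1+\eta+w+|s|\big).$$

Combine these bounds using $|G|=G+2G_-$ and $\nu\le q/100$:

$$\langle K,|G|\rangle+|s|+q\eta\le C(w+\nu\|a\|_1).\tag{20}$$

**Conclusion.** On the band, $0\le M_{ij}\le2q$ and

$$(T(a)+N)_{ij}=G_{ij}-(w-s)+\tfrac12(N_{ii}+N_{jj})M_{ij}.$$

Hence (20) and (12) give $\langle K,|T(a)+N|\rangle\le C(w+\nu\|a\|_1)$. By Lemma 3,

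$$\|a\|_1\le CL^3\sqrt r\,(w+\nu\|a\|_1).$$

By (4), the coefficient of $\|a\|_1$ on the right is at most $1/2$ when $C_1$ is large. So $\|a\|_1\le CL^3\sqrt r\,w$, and (20) gives $|s|+q\eta\le Cw$.

Set $e_i=|\tilde a_i|+N_{ii}+|s|+w$. Since $|N_{ij}|\le(N_{ii}+N_{jj})/2$, we have $|\Delta_{ij}|+|s|\le e_i+e_j$. Finally, $1/q\le\sqrt r$ and $L^9\le C\log^5r$, so

$$\operatorname{avg}_ie_i\le CL^3\sqrt r\,w\le\frac{C\varepsilon}{rq}.\qquad∎$$

### A.5 Proof of Theorem 3

Apply the Chernoff bound and (2), with a union bound over nodes and dyadic values of $x$. With probability at least $1-n^{-2}$, every degree of $Y$ lies in $[\pi n/2,2\pi n]$, and

$$\#\{j:|M_{ij}-q|\le x\}\le C\pi n\,rq\,x\qquad\text{for all }i\text{ and all }w\le x\le1/(rq).\tag{21}$$

Take the numbers $e_i\ge w$ from A.4. Call $i$ *good* if $e_i\le1/(2rq)$, and *bad* otherwise. By Markov's inequality, at most $C\varepsilon n$ nodes are bad.

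If $\hat Y^0_{ij}\ne Y_{ij}$, then $|M_{ij}-q|\le2\max(e_i,e_j)$. Charge each such pair of good nodes to the endpoint with the larger $e_i$. By (21), the number of these pairs is at most

$$C\pi n\,rq\sum_ie_i\le C\varepsilon\pi n^2.$$

Since $|\hat q-q|\le C\varepsilon/(rq)$, (2) shows that the cap $3\hat\pi n$ lies in $[2\pi n,6\pi n]$. Thus bad nodes meet at most $C\varepsilon\pi n^2$ edges of either $Y$ or $\hat Y$. Identifying graphs with their edge sets, we get

$$|Y\setminus\hat Y^0|+|\hat Y\setminus Y|\le C\varepsilon\pi n^2.$$

The graph $Y\cap\hat Y^0$ satisfies the cap, so $|\hat Y|\ge|Y|-|Y\setminus\hat Y^0|$. Therefore

$$|Y\setminus\hat Y|=|Y|-|\hat Y|+|\hat Y\setminus Y|\le C\varepsilon\pi n^2.$$

The theorem follows because $\|Y\|_F^2\ge\pi n^2/2$. ∎

### A.6 Proof of Theorem 1

We bound the error probability on the pair $(1,2)$. The argument for any other pair is the same.

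Define $\psi$ by $q\sqrt r\,\psi=c_2r/D$, where $c_2$ is small. Generate

$$u_1=u'\cos\psi+\omega\sin\psi,$$

where $u'$ is uniform on the sphere and $\omega$ is a uniform unit vector orthogonal to $u'$. Generate $\Omega_0$ by selecting every pair with probability $p$ and keeping the selected edges.

Reveal $u'$, all $u_j$ with $j\ge2$, the selected pairs, and the values of $Y$ on those pairs. This can only help the estimator. Condition on the event, of probability $\rho$, that $(1,2)$ is not selected. Let $\mathcal Z$ be all revealed information other than $u_2$ and the labels involving node $2$. Then $\hat Y_{12}=g(u_2)$ for a function $g$ determined by $\mathcal Z$, and $u_2$ is independent of $(\mathcal Z,u_1)$.

**The data carry little information about $\omega$.** Put $t=u_3^Tu'$ and $q_1=q/\cos\psi$. By concentration on the sphere,

$$P\big(Y_{13}\ne I(t>q_1)\mid u',u_3\big)\le2e^{-cr(t-q_1)^2/\psi^2}.$$

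The binary entropy of $x$ is at most $2\sqrt x$. By log-concavity, $f(t)\le f(q)e^{Crq|t-q_1|}$. Integrating over $t$ and using $q\sqrt r\,\psi\le1$, we find that the conditional entropy of $Y_{13}$ given $(u',u_3)$ is at most $Cf(q)\psi/\sqrt r$. By (2), the mutual information between $\omega$ and $\mathcal Z$, given $u'$, is at most

$$Cpn\,f(q)\psi/\sqrt r\le Cc_2r.$$

A subset of $S^{r-2}$ of diameter at most $1$ has measure at most $e^{-cr}$. By Fano's inequality [13], any such set chosen from $\mathcal Z$ contains $\omega$ with probability at most $(Cc_2r+\log2)/(cr)\le1/2$.

**Distant values of $\omega$ give different predictions.** Two values of $\omega$ at distance more than $1$ give vectors $u,\bar u$ at an angle $\alpha\in[\psi/2,2\psi]$. For uniform $v$,

$$\bar u^Tv=(u^Tv)\cos\alpha+\xi\sin\alpha\sqrt{1-(u^Tv)^2},$$

where $\xi$ is independent of $u^Tv$ and $P(\xi\le-r^{-1/2})\ge c$.

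If $q<u^Tv\le q+\psi/(4\sqrt r)$ and $\xi\le-r^{-1/2}$, then $\bar u^Tv\le q$. By (2), the caps $\{v:u^Tv>q\}$ and $\{v:\bar u^Tv>q\}$ therefore differ in measure at least $2\mu$, where

$$\mu=c\,\pi q\sqrt r\,\psi\asymp\pi r/D.$$

So the values of $\omega$ whose cap differs from $\{g=1\}$ in measure less than $\mu$ form a set of diameter at most $1$. The true $\omega$ lies outside this set with probability at least $1/2$. Hence $P(\hat Y_{12}\ne Y_{12})\ge\rho\mu/2$, and summing over pairs proves the theorem. ∎
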